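# Federated Multi-Agent Policy Gradient with One Bit per Round: Dimension-Free Rates for Trace-Bounded Policies

Claude

*Autonomous unpublished manuscript*

***Abstract*—Federated multi-agent reinforcement learning lets wireless users train a common spectrum access policy over a narrow uplink. Chang, Song, Doan, and Liu proved that the squared gradient norm of their Fed-MADRL method decays as $O(K^{-1/4})$ in $K$ rounds, provided that each agent uploads all of its quantized weights and has an unbiased gradient oracle for its own value. We obtain faster rates with a single bit per agent per round and without that oracle, which need not exist when agents interfere. We assume bounded rewards, restartable episodes, an unconstrained downlink, and a policy whose first two log-derivatives are dominated by matrices of bounded trace. The echo state policy of Fed-MADRL is of this kind. The number of weights enters our upper bounds only through the trace bound. Agents that keep no state between rounds attain $O(K^{-1/2})$. For a fixed message length and number of episodes per round, no stateless protocol does better uniformly in the dimension. Agents with memory attain $O(K^{-2/3}\log^{1/3}K)$. If the number of episodes is unrestricted, $\tilde\Theta(\varepsilon^{-2})$ uploaded bits are necessary and sufficient for mean squared gradient norm $\varepsilon^2$. In these statements the number of agents, the discount factor, and the trace bound are fixed.**

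***Index Terms*—Federated learning (FL), multi-agent reinforcement learning (MARL), dynamic spectrum access (DSA), quantization, variance reduction, lower bounds.**

## I. Introduction

In dynamic spectrum access (DSA), secondary users share the channels that licensed users leave idle. Each user sees only its own observations and its own data rate, yet that rate depends on the channels chosen by everyone else. Learning an access policy is therefore a partially observed multi-agent reinforcement learning (MARL) problem, in which training messages consume the very resource being shared.

Federated learning (FL) [2] keeps the training data at the users. Chang *et al.* [1] applied it to DSA in their Fed-MADRL method. Each agent takes local policy gradient steps and uploads its $d$ weights on a fixed grid, with no real-valued scale factor. Their main theorem gives $\min_k\mathbb E\|\nabla f(\theta_k)\|^2=O(K^{-1/4})$ after $K$ rounds, where $f$ is the joint value. It assumes smooth local values with bounded gradients. It also assumes that each agent can estimate the gradient of its local value without bias. We show in Section III that this last assumption can fail for interfering agents.

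Faster rates are known in other models. With a gradient oracle and a transmitted norm, quantized FL attains $O(K^{-1/2})$ [3], and this exponent is optimal for bounded-variance oracles in high dimension [4]. Policy gradients have additional structure, which yields $O(K^{-2/3})$ through variance reduction [5]. Wang *et al.* [6] obtained that rate in FL, with full-precision vectors and a separate environment for each agent. Variance reduction has also been combined with one bit per coordinate [7]. For agents in a common environment, Zhang and Zavlanos [8] analyzed a zeroth-order method that exchanges real-valued returns, with a rate that depends polynomially on $d$. Xiong and Singh [9] reduce the number of communication rounds by importance sampling on shared data.

Another line of work replaces vectors by scalars along shared random directions [10]–[12], or by their signs [13]. The closest result is DeComFL [12], which attains a dimension-free rate $O(K^{-1/2})$ under the low effective rank condition of [14]. It uploads real numbers and evaluates a local loss twice on the same sample. A user of a shared radio environment cannot replay a sample in this way.

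This paper treats coupling, fixed-length messages, and dimension together, under the model of Sections II and III. Our contributions are the following. 1) We give a stateless algorithm in which each agent uploads one scalar through the quantizer of [1]. It needs no gradient oracle and converges at the rate $O(K^{-1/2})$, even with one bit. 2) We give an algorithm with memory that converges at the rate $O(K^{-2/3}\log^{1/3}K)$ with one bit and one episode per round. To our knowledge, this is the first policy gradient guarantee with the variance-reduced exponent in which neither the message length nor the rate has an explicit factor of $d$. 3) We prove that the exponent $1/2$ is optimal for stateless protocols, uniformly in $d$, so memory strictly helps. We also determine the total upload required, up to logarithmic factors in the accuracy.

The common tool is a way of correlating actions with public random signs while leaving the law of the trajectory unchanged. It is related in spirit to simultaneous perturbation [15], but it causes no smoothing bias. Several other ingredients are borrowed:

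- trace conditions from [14], [16];
- recursive momentum and Hessian corrections from [5], [6], [17];
- the likelihood-ratio minorization of the value from [18], [19];
- modular aggregation from [20];
- the Fisher information bound for quantized messages from [21].

Section II gives the system model and Section III the MARL problem. Section IV presents the algorithms, Section V states the guarantees, and Section VI compares them with earlier ones. Section VII concludes, and the appendices contain the proofs. Table I collects the notation.

**TABLE I: List of notations**

| Notation | Definition |
|---|---|
| $N$, $M$, $d$ | Numbers of agents, actions, and policy weights |
| $K$, $\tau$ | Number of rounds, and episodes per round |
| $b$ | Total bits uploaded by one agent in one round |
| $\gamma$ | Discount factor |
| $H=N/(1-\gamma)$ | Mean number of decisions in an episode |
| $G^2$ | Trace bound of the policy |
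| $\Lambda=G\sqrt H$ | Scale of the policy gradient |
| $Q$, $\Delta$ | Random quantizer and its step size |

## II. System Model

There are $N$ users and $M$ channels. In slot $t=1,2,\dots$, user $n$ holds a local observation history $x^n[t]$, selects an action $a^n[t]\in\{1,\dots,M\}$, and receives a reward $r^n[t]\in[0,1]$. In DSA, the reward is the data rate, capped at the largest supported rate and normalized by it.

The environment is otherwise arbitrary. Observations and rewards may depend on hidden states and on the actions of all users so far. The environment can be restarted independently from its initial distribution, and a run from one restart is called an *episode*.

Training lasts $K$ rounds. In each round the server broadcasts a message, the agents play at most $\tau$ episodes, and each agent uploads $b$ bits. At the end the server outputs a parameter $\hat\theta$. As in [1], the downlink is unconstrained. In particular it may carry public random variables, which the environment does not see. Here $b$ is the length of the whole upload, whereas [1] spends $b$ bits on each weight.

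A protocol is *stateless* if an agent's actions and upload in a round depend only on that round's broadcast, its own data from that round, and fresh private randomness. The server may remember everything. The agents of [1] have this form, since they reset their weights and buffers in each round.

## III. MARL Problem Formulation

All agents use a common policy $\pi_\theta(a\mid x)$, $\theta\in\mathbb R^d$, and act independently given their histories. For $\gamma\in[0,1)$, let

$$f^n(\theta)=(1-\gamma)\,\mathbb E_\theta\sum_{t\ge1}\gamma^{t-1}r^n[t],\qquad f(\theta)=\frac1N\sum_{n=1}^Nf^n(\theta)\in[0,1].\tag{1}$$

Up to normalization, $f$ is the joint value of [1]. Write $\psi_\theta(x,a)=\nabla\log\pi_\theta(a\mid x)$ for the score.

**Assumption A.** *The policy is positive and twice continuously differentiable in $\theta$. For each history $x$ there is a known matrix $A_x\succeq0$, measurable in $x$, with $\operatorname{tr}A_x\le G^2$, such that for all $\theta$ and $a$,*

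$$\psi_\theta(x,a)\psi_\theta(x,a)^\top\preceq A_x,\qquad -A_x\preceq\nabla^2\log\pi_\theta(a\mid x)\preceq A_x.\tag{2}$$

This condition concerns only the policy. The echo state network of [1] is $\pi=\operatorname{softmax}(W_{\rm out}h)$, where the reservoir state $h=h(x)$ does not depend on the trained weights $\theta=W_{\rm out}$. Its score is $(e_a-\pi)\otimes h$ and its log-Hessian is $-(\operatorname{diag}\pi-\pi\pi^\top)\otimes hh^\top$. Thus (2) holds with $A_x=2I_M\otimes hh^\top$ and $G^2=2M\sup_x\|h(x)\|^2$. This is $M$ times the usual bound on the squared score, and the reservoir size matters only through $\|h\|$.

More generally, any policy with $\|\psi\|\le g$ and $\|\nabla^2\log\pi\|\le g^2$ satisfies (2), although then with $G^2=dg^2$.

Each episode has a public random length $T$ with $\Pr(T=t)=(1-\gamma)\gamma^{t-1}$. Put $R^n=r^n[T]$ and $\bar R=\frac1N\sum_nR^n$, so that $f(\theta)=\mathbb E_\theta\bar R$. Number the $m=NT$ decisions $(x_i,a_i)$ of the episode by slot and then by agent, and let $I_n$ be those of agent $n$. Write

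$$\psi_i=\psi_\theta(x_i,a_i),\quad\Psi=\sum_{i=1}^m\psi_i,\quad H=\mathbb Em=\frac N{1-\gamma},\quad\Lambda^2=G^2H.$$

Note that $\mathbb Em^2\le2H^2$.

**Example 1.** Take two agents, $\gamma=0$, actions in $\{0,1\}$, and $\pi_\theta(1)=p=(1+\mathrm e^{-\theta})^{-1}$. Let $r^1=(2+a^1-2a^2)/3$, and define $r^2$ symmetrically. Then $\nabla f^n=-p(1-p)/3$. The local policy gradient estimate $r^n\psi_\theta(a^n)$ has mean $+p(1-p)/3$, so it points the wrong way.

No other estimate from an agent's own data repairs this under independent on-policy play. At $\theta=0$, the environments $r^1=a^2$ and $r^1=1-a^2$ give agent 1 identically distributed data and opposite gradients. The oracle assumed in [1] is therefore a real restriction on the environment.

## IV. Federated Training Algorithms for DSA

### A. Steered Episodes

Fix $\theta$, a constant $c>0$, and a function $\xi(x,a)$ with $|\xi|\le c$ and $\sum_a\pi_\theta(a\mid x)\xi(x,a)=0$ for every $x$. In an episode *steered by* $(\xi,c)$, the server publishes independent uniform signs $w_1,\dots,w_m$. Decision $i$ is drawn from the probability distribution

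$$\pi_\theta(a\mid x_i)\big(1+w_i\,\xi(x_i,a)/c\big).\tag{3}$$

Write $\xi_i=\xi(x_i,a_i)$ and $W=\sum_iw_i$, so that $\mathbb EW^2=H$. The *trajectory* consists of the length, states, observations, actions, and rewards, but not the signs.

**Lemma 1.** *The trajectory of a steered episode has the same law as under $\pi_\theta$, and $\mathbb E[c\,w_i\mid\text{trajectory}]=\xi_i$.*

*Proof.* The joint density of the trajectory and the signs is the on-policy density multiplied by $\prod_i\frac12(1+w_i\xi_i/c)$. Each factor is a probability distribution in $w_i$ with mean $\xi_i/c$. □

Consequently $\mathbb E[cWR^n]=\mathbb E_\theta[R^n\sum_i\xi_i]$. An agent can thus measure how all decisions affect its reward, without seeing the histories or actions of the others.

### B. Stateless Agents

Let $Q$ be the unbiased random quantizer of [1], [22] on $2^b$ equally spaced points of $[-1,1]$. Its step size is $\Delta=2/(2^b-1)$ and its variance is at most $\Delta^2/4$. For a standard normal variable $g$, set

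$$\lambda=2\sqrt{\ln(\mathrm e\tau)},\quad p=\Pr(|g|\le\lambda),\quad\phi(u)=\frac{\max\{-\lambda,\min\{u,\lambda\}\}}p.$$

Given $\theta$ and $z\in\mathbb R^d$, and writing $\psi=\psi_\theta(x,a)$, define

$$\xi^\circ(x,a)=\|\psi\|\,\phi\Big(\frac{\langle\psi,z\rangle}{\|\psi\|}\Big),\quad\xi(x,a)=\xi^\circ(x,a)-\sum_{a'}\pi_\theta(a'\mid x)\xi^\circ(x,a'),\quad c=\frac{2G\lambda}p.\tag{4}$$

We use the convention $0/0=0$. Since (2) gives $\|\psi\|\le G$, we have $|\xi|\le c$.

**Algorithm 1** Stateless steered policy gradient.

Fix $\theta_0$ and a learning rate $\eta$. For $k=0,\dots,K-1$:

1. The server broadcasts $\theta_k$, a fresh $z\sim\mathcal N(0,I_d)$, and the lengths and signs of $\tau$ episodes.
2. The agents play these episodes at $\theta_k$, steered by (4). Episode $j$ has sign sum $W_j$ and rewards $R^n_j$.
3. Agent $n$ uploads $Q(X^n/\rho)$, where $X^n=\frac1\tau\sum_jR_j^nW_j$ and $\rho=\frac1\tau\sum_j|W_j|$.
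4. The server sets $Y=\frac{c\rho}N\sum_nQ(X^n/\rho)$ and $\theta_{k+1}=\theta_k+\eta Yz$.

Output $\hat\theta$, drawn uniformly from $\theta_0,\dots,\theta_{K-1}$.

The range $\rho$ is public and $|X^n|\le\rho$. The quantizer therefore never overflows, and no real number is uploaded.

### C. Agents with Memory

Agent $n$ now keeps a vector $y^n$, and the sum $\sum_ny^n$ tracks $\nabla f$. These vectors are never uploaded. For this algorithm, set

$$\begin{gathered}\ell=\ln(\mathrm eHK),\quad\lambda=\sqrt{24\ell},\quad q=\lceil\log_2(2NK)\rceil,\quad\nu=\min\{\tau,b\},\quad B=q\nu,\quad J=\Big\lfloor\frac K{4q}\Big\rfloor,\\ \tilde\eta=\min\Big\{\frac1{256\lambda},\Big(\frac{B^2}{\lambda^2J}\Big)^{1/3}\Big\},\quad\eta=\frac{\tilde\eta}{\Lambda^2},\quad\alpha=\max\Big\{\frac1J,\frac{2^{15}\lambda^2\tilde\eta^2}B\Big\},\quad\Delta'=\frac{32\Lambda}{2^q}.\end{gathered}\tag{5}$$

If $J=0$, the server simply outputs $\theta_0$. Otherwise $\alpha\le1$.

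After each episode, agent $n$ uploads one Bernoulli$(R^n)$ bit, and the server broadcasts the average $\hat R$ of these bits. There are two kinds of episodes.

A *gradient episode* at $\theta$ is not steered. Agent $n$ computes $\hat g^n=\hat R\sum_{i\in I_n}\psi_i$.

A *curvature episode* at $\theta$ uses a direction $z$. Call a history $x$ *good* if $z^\top A_xz\le\lambda^2G^2$. The episode is steered by $\xi(x,a)=\langle\psi_\theta(x,a),z\rangle\mathbf 1\{x\text{ good}\}$ and $c=\lambda G$. Agent $n$ computes

$$\hat h^n=\hat R\sum_{i\in I_n}\Big(c\,(W-w_i)\psi_i+\chi_i\mathbf 1\{x_i\text{ good}\}\Big),\qquad\chi_i=\frac{\nabla^2\pi_\theta(a_i\mid x_i)\,z}{\pi_\theta(a_i\mid x_i)}.\tag{6}$$

Both estimates use only the agent's own data and public information.

**Algorithm 2** Steered policy gradient with memory.

Initialize $y_0^n$ as the average of $\hat g^n$ over $JB$ gradient episodes at $\theta_0$. For $k=0,\dots,J-1$:

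1. The server broadcasts a fresh $z\sim\mathcal N(0,I_d)$.
2. Agent $n$ rounds $\langle y_k^n,z\rangle/\Delta'$ to the nearest integer and uploads it modulo $2^q$, using $q$ rounds.
3. The server adds these integers, multiplies by $\Delta'$, and reduces modulo $32\Lambda$ to a number $Y\in[-16\Lambda,16\Lambda)$. It sets $\theta_{k+1}=\theta_k+\eta Yz$.
4. The agents play $B$ gradient episodes at $\theta_{k+1}$. They also play $B$ curvature episodes with direction $z$, each at an independent public uniform point of the segment $[\theta_k,\theta_{k+1}]$.
5. With $\bar g^n$ and $\bar h^n$ the batch averages, agent $n$ sets
$$y_{k+1}^n=(1-\alpha)\big(y_k^n+\eta Y\bar h^n\big)+\alpha\bar g^n.\tag{7}$$

Output $\hat\theta$, drawn uniformly from $\theta_0,\dots,\theta_{J-1}$.

A round accommodates $\nu$ episodes and their reward bits. Initialization takes $qJ$ rounds and each iteration takes $3q$, so the total is at most $K$.

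## V. Convergence Analysis

All statements refer to the model of Sections II and III.

**Theorem 1.** *Suppose that Assumption A holds. Let $v=27\ln(\mathrm e\tau)(1/\tau+\Delta^2/N)$ and $\eta=\Lambda^{-2}\min\{1/6,\sqrt{2/(vK)}\}$. For all $K,\tau,b\ge1$, the output of Algorithm 1 satisfies*

$$\mathbb E\|\nabla f(\hat\theta)\|^2\le\Lambda^2\left[\frac{12}K+15\sqrt{\frac{\ln(\mathrm e\tau)}K\Big(\frac1\tau+\frac{\Delta^2}N\Big)}\right].\tag{8}$$

*Proof.* See Appendix A. □

**Theorem 2.** *Suppose that Assumption A holds. There is an absolute constant $C$ such that, for all $K,\tau,b\ge1$, the output of Algorithm 2 satisfies*

$$\mathbb E\|\nabla f(\hat\theta)\|^2\le C\Lambda^2\left[\frac{\ell^{1/3}}{(K\min\{\tau,b\})^{2/3}}+\frac{\ell^{3/2}}K\right],\qquad\ell=\ln(\mathrm eHK).\tag{9}$$

*Proof.* See Appendix B. □

**Theorem 3.** *Fix $N,K,\tau,b\ge1$, $\gamma\in[0,1)$, and $G>0$. In each of the following cases there is a two-action policy of the stated dimension that satisfies Assumption A.*

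*(a) With $d=\lceil\sqrt{N2^b\tau K}\rceil$, every stateless protocol has an environment in which*

$$\mathbb E\|\nabla f(\hat\theta)\|^2\ge\frac{G^2}{2048\sqrt{N2^b\tau K}}.\tag{10}$$

*(b) With $d=6NbK$, every protocol, with or without memory, has an environment in which*

$$\mathbb E\|\nabla f(\hat\theta)\|^2\ge\frac{G^2}{6144\,NbK}.\tag{11}$$

*Proof.* See Appendix C. □

**Remark 1.** *Fix $N,\gamma,G,\tau$, and $b$, for example $\tau=b=1$. By (8) and (10), the best stateless rate that holds uniformly in $d$ is $\Theta(K^{-1/2})$. Quantization changes its constant but not its exponent, in contrast with the bound of [1]. By (9), memory improves the exponent to $2/3$ at the same message length.*

**Remark 2.** *Take $\tau=K$ and $b=\lceil\frac12\log_2K\rceil+1$ in Theorem 1. Then $\Delta^2\le4/K$, and (8) is $O(\Lambda^2\sqrt{\ln(\mathrm eK)}/K)$. Thus $\tilde O(\Lambda^2/\varepsilon^2)$ bits per agent give $\mathbb E\|\nabla f(\hat\theta)\|^2\le\varepsilon^2$. For fixed $N$ and $\gamma$, (11) shows that this is optimal up to logarithmic factors. This choice uses $\tilde O(\varepsilon^{-4})$ episodes, whereas Algorithm 2 uses $\tilde O(\varepsilon^{-3})$ episodes and $\tilde O(\varepsilon^{-3})$ bits.*

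**Remark 3.** *Our theorems concern the value (1), not an abstract function with a gradient oracle. Assumption A replaces the three assumptions of [1]. Smoothness and bounded gradients follow from it by Lemma 2 below, and the oracle is not needed. As in [1], the conclusion is stationarity, which does not imply near-optimality.*

## VI. Performance Comparison

Table II compares proved rates for the squared gradient norm. We report no simulations. The rows rest on different hypotheses, which the second column summarizes.

**TABLE II: Convergence guarantees**

| Method | Setting | Upload per round | Rate in $K$ |
|---|---|---|---|
| Fed-MADRL [1] | Gradient oracle | $d$ quantized weights | $K^{-1/4}$ |
| FedPAQ [3] | Gradient oracle | Quantized vector and a norm | $K^{-1/2}$ |
| Wang *et al.* [6] | Separate environments | $d$ reals | $K^{-2/3}$ |
| DeComFL [12] | Two evaluations per sample, low effective rank | $O(1)$ reals | $K^{-1/2}$ |
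| Zhang and Zavlanos [8] | Coupled agents, Lipschitz value | Real returns | $d^{3/2}K^{-1/2}$ for a fixed smoothing accuracy, plus consensus error |
| Algorithm 1 | Coupled agents, Assumption A, stateless | 1 bit | $K^{-1/2}$ |
| Algorithm 2 | Coupled agents, Assumption A | 1 bit | $K^{-2/3}\log^{1/3}K$ |

The bound of [6] improves with $N$, because its agents collect independent data. Our constant $\Lambda^2$ grows linearly in $N$, because every decision may affect every reward. Algorithm 2 also reveals one randomized reward bit per agent per episode, and we claim no formal privacy guarantee.

## VII. Conclusion

For trace-bounded policies, bounded rewards, and restartable episodes, interfering agents can train a shared policy with one uploaded bit per round and no gradient oracle. The optimal dimension-free exponent is $1/2$ for stateless agents, and memory raises it to at least $2/3$. We have not proved that $2/3$ is optimal. The best dependence on $N$ and the full trade-off between episodes and bits also remain open.

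## Appendix A: Proof of Theorem 1

**Lemma 2.** *Under Assumption A, $\nabla f^n(\theta)=\mathbb E_\theta[R^n\Psi]$, $\mathbb E_\theta\|\Psi\|^2\le\Lambda^2$, $\|\nabla f^n\|\le\Lambda$, and $\|\nabla^2f^n\|\le2\Lambda^2$. The matrix $\bar A=\mathbb E_\theta\sum_iA_{x_i}$ has trace at most $\Lambda^2$, and for every $\delta\in\mathbb R^d$,*

$$f(\theta+\delta)\ge f(\theta)+\langle\nabla f(\theta),\delta\rangle-\tfrac12\delta^\top\bar A\delta.\tag{12}$$

*Proof.* Given $m$, the trajectory has density $p_\theta=\prod_i\pi_\theta(a_i\mid x_i)$ with respect to a finite measure that does not depend on $\theta$. By (2), $\|\nabla p_\theta\|\le mGp_\theta$ and $\|\nabla^2p_\theta\|\le2m^2G^2p_\theta$. Since $\mathbb Em^2<\infty$, the expectation of any bounded function of the trajectory may be differentiated twice under the integral.

Given $m$, the $\psi_i$ are martingale differences of norm at most $G$, so $\mathbb E_\theta\|\Psi\|^2\le G^2H$. The derivative bounds follow, using $\nabla^2p_\theta/p_\theta=\Psi\Psi^\top+\nabla^2\log p_\theta$.

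For (12), use $\bar R\ge0$, the inequality $u-1\ge\ln u$, and Taylor's theorem with (2):

$$f(\theta+\delta)-f(\theta)=\mathbb E_\theta\Big[\bar R\Big(\frac{p_{\theta+\delta}}{p_\theta}-1\Big)\Big]\ge\mathbb E_\theta\Big[\bar R\Big(\langle\Psi,\delta\rangle-\frac12\sum_i\delta^\top A_{x_i}\delta\Big)\Big].$$

Since $\bar R\le1$, this gives (12). □

For $z\sim\mathcal N(0,I_d)$, put $S=z^\top\bar Az$. The Gaussian fourth-moment formula gives, for every fixed $u\in\mathbb R^d$,

$$\mathbb ES\le\Lambda^2,\qquad\|S\|_{L^2}\le\sqrt3\Lambda^2,\qquad\mathbb E[\langle u,z\rangle^2S]\le3\Lambda^2\|u\|^2.\tag{13}$$

Fix a round, condition on $\theta=\theta_k$, and write $\nabla f=\nabla f(\theta)$.

*Step 1: the update is unbiased.* By Lemma 1 and the unbiasedness of $Q$,

$$D(z):=\mathbb E[Y\mid z]=\mathbb E_\theta\Big[\bar R\sum_i\xi_i\Big].$$

The trajectory law on the right does not depend on $z$. Gaussian integration by parts gives $\mathbb E[g\phi(g)]=1$, so $\mathbb E_z[z\,\xi^\circ(x,a)]=\psi_\theta(x,a)$. The score has mean zero over $a$, so the same identity holds for $\xi$. Hence

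$$\mathbb E[Yz]=\mathbb E_\theta[\bar R\Psi]=\nabla f.\tag{14}$$

*Step 2: conditional variance.* We have $1-p\le\mathrm e^{-\lambda^2/2}=(\mathrm e\tau)^{-2}$, so $c^2\le22G^2\ln(\mathrm e\tau)$. Given $z$, the episodes are independent. Given the episodes, the quantization errors are independent and centered. Since $\mathbb E\rho^2\le\mathbb EW^2=H$,

$$\operatorname{Var}(Y\mid z)\le c^2H\Big(\frac1\tau+\frac{\Delta^2}{4N}\Big)\le22\Lambda^2\ln(\mathrm e\tau)\Big(\frac1\tau+\frac{\Delta^2}N\Big).\tag{15}$$

*Step 3: $D$ is nearly linear.* Shifting the Gaussian density gives $\mathbb E(|g|-\lambda)_+^4\le3\mathrm e^{-\lambda^2/2}$. Therefore

$$\|\phi(g)-g\|_{L^4}\le\frac{3^{1/4}}p\big(\mathrm e^{-\lambda^2/8}+\mathrm e^{-\lambda^2/2}\big)\le\frac{1.14}{\sqrt\tau}.$$

Let $\zeta_i=\xi^\circ(x_i,a_i)-\langle\psi_i,z\rangle$. For fixed $z$, the variables $\xi_i-\langle\psi_i,z\rangle$ are the conditionally centered $\zeta_i$, so they are martingale differences. Thus

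$$\big(D(z)-\langle\nabla f,z\rangle\big)^2\le\mathbb E_\theta\sum_i\zeta_i^2.$$

Multiply by $S$ and integrate over $z$ with the trajectory fixed. By the Cauchy–Schwarz inequality and (13), the result is at most $H\cdot1.14^2(G^2/\tau)\cdot\sqrt3\Lambda^2\le2.5\Lambda^4/\tau$. Hence $\mathbb E[D^2S]\le6\Lambda^2\|\nabla f\|^2+5\Lambda^4/\tau$. Together with (15),

$$\mathbb E[Y^2S]\le6\Lambda^2\|\nabla f\|^2+\Lambda^4v.\tag{16}$$

*Step 4: ascent.* Apply (12) with $\delta=\eta Yz$. By (14), (16), and $\eta\Lambda^2\le1/6$,

$$\mathbb E[f(\theta_{k+1})\mid\theta_k]\ge f(\theta_k)+\frac\eta2\|\nabla f(\theta_k)\|^2-\frac{\eta^2\Lambda^4v}2.$$

Summing over $k$ and using $0\le f\le1$ gives

$$\mathbb E\|\nabla f(\hat\theta)\|^2\le\frac2{\eta K}+\eta\Lambda^4v\le\Lambda^2\Big(\frac{12}K+\sqrt{\frac{8v}K}\Big).$$

Since $8\cdot27<15^2$, this proves (8). □

## Appendix B: Proof of Theorem 2

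Note that $q\le2\ell$. If $J=0$, then $K<8\ell$ and (9) follows from $\|\nabla f\|\le\Lambda$. Assume $J\ge1$, and put

$$u_k=\sum_ny_k^n-\nabla f(\theta_k),\qquad\hat g=\sum_n\hat g^n,\qquad\hat h=\sum_n\hat h^n.$$

Given the trajectory and signs, $\hat R\in[0,1]$ has mean $\bar R$. So $\hat g$ is unbiased for the gradient, with second moment at most $\Lambda^2$. In particular $\mathbb E\|u_0\|^2\le\Lambda^2/(JB)$.

In Steps 1–4, fix an iteration $k$ and condition on everything before its direction $z$ is drawn. Write $\theta=\theta_k$ and $\mu=\eta Y$. Then $\mu$ is a function of $z$, and (5) gives

$$|\mu|\lambda\Lambda\le1/16.\tag{17}$$

*Step 1: second moment of the curvature estimate.* Fix $z$ and the point at which the episode is played. Given $m$,

$$\sum_i(W-w_i)\psi_i=\sum_i\Big(\psi_i\sum_{j<i}w_j+w_i\sum_{j<i}\psi_j\Big).$$

Both $\psi_i$ and $w_i$ have mean zero given $x_i$ and all earlier decisions and signs. The summands on the right are therefore martingale differences, and the $i$th has second moment at most $4G^2(i-1)$. After averaging over $m$, the sum has second moment at most $2G^2\mathbb Em^2\le4G^2H^2$.

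Next, $\chi_i=\psi_i\langle\psi_i,z\rangle+\nabla^2\log\pi(a_i\mid x_i)z$ has norm at most $2G(z^\top A_{x_i}z)^{1/2}$ by (2). Because $\sum_a\nabla^2\pi(a\mid x)=0$, the terms $\chi_i\mathbf 1\{x_i\text{ good}\}$ are martingale differences. Their norms are at most $2\lambda G^2$. Hence

$$\|\hat h\|_{L^2}\le2\lambda G^2H+2\lambda G^2\sqrt H\le4\lambda\Lambda^2.\tag{18}$$

*Step 2: bad histories are rare along the whole step.* This needs care, because histories generated at $\theta+\mu z$ depend on $z$. Let $\mathcal B$ be the event that some $x_i$ is not good. Let $P(z)=\Pr_\theta(\mathcal B)$ be its probability at the old parameter.

For fixed $x$, diagonalizing $A_x$ gives $\mathbb E_z\exp(z^\top A_xz/(4G^2))\le\sqrt2$. At $\theta$ the trajectory law does not depend on $z$, so a union bound gives

$$\mathbb E_zP(z)\le\sqrt2H\mathrm e^{-\lambda^2/4}\le\sqrt2\,(\mathrm eK)^{-6}.\tag{19}$$

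Now fix $z$ and $\theta'=\theta+\mu'z$ with $|\mu'|\le|\mu|$. Let $L$ be the product of the ratios $\pi_{\theta'}(a_i\mid x_i)/\pi_\theta(a_i\mid x_i)$ over the decisions before the first bad one, or over all decisions if none is bad. Whether decision $i$ is the first bad one is determined before $a_i$ is drawn. Therefore $\Pr_{\theta'}(\mathcal B)=\mathbb E_\theta[L\mathbf 1_{\mathcal B}]$.

Put $\kappa=|\mu|\lambda G$. By (2), each ratio in $L$ lies in $[\mathrm e^{-\kappa},\mathrm e^\kappa]$, and it has conditional mean one. Its conditional second moment is thus at most $1+\sinh^2\kappa\le\mathrm e^{\kappa^2}$. By (17), $N\kappa^2\le(1-\gamma)/2$, so

$$\mathbb E_\theta L^2\le\mathbb E\,\mathrm e^{N\kappa^2T}=\frac{1-\gamma}{\mathrm e^{-N\kappa^2}-\gamma}\le2.$$

The Cauchy–Schwarz inequality now gives

$$\Pr\nolimits_{\theta'}(\mathcal B)\le\sqrt{2P(z)}.\tag{20}$$

*Step 3: bias of the curvature estimate.* With $z$ fixed, let

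$$\tilde g(\theta')=\mathbb E_{\theta'}[\bar R\Psi\mathbf 1_{\mathcal B^c}]=\nabla_{\theta'}\mathbb E_{\theta'}[\bar R\mathbf 1_{\mathcal B^c}].$$

On $\mathcal B^c$, Lemma 1 shows that a curvature episode at $\theta'$ satisfies

$$\mathbb E[\hat h\mid\text{trajectory}]=\bar R\Big(\sum_{i\ne j}\psi_i\langle\psi_j,z\rangle+\sum_i\chi_i\Big)=\bar R\,\frac{\nabla^2p_{\theta'}\,z}{p_{\theta'}}.$$

So $\mathbb E[\hat h\mathbf 1_{\mathcal B^c}]$ is the derivative of $\tilde g$ at $\theta'$ in direction $z$. Averaging over the segment gives $\mu\,\mathbb E[\hat h\mathbf 1_{\mathcal B^c}\mid z]=\tilde g(\theta+\mu z)-\tilde g(\theta)$. Hence the bias

$$\beta=\mu\,\mathbb E[\hat h\mid z]-\nabla f(\theta+\mu z)+\nabla f(\theta)$$

equals

$$\mu\,\mathbb E[\hat h\mathbf 1_{\mathcal B}\mid z]-\mathbb E_{\theta+\mu z}[\bar R\Psi\mathbf 1_{\mathcal B}]+\mathbb E_\theta[\bar R\Psi\mathbf 1_{\mathcal B}].$$

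By Lemma 2, (17), (18), and (20), we have $\|\beta\|\le\frac94\Lambda(2P(z))^{1/4}$. Jensen's inequality and (19) yield

$$\mathbb E_z\|\beta\|^2\le\Lambda^2K^{-3}.\tag{21}$$

*Step 4: the decoded scalar.* Write $\nabla f=\nabla f(\theta)$ and $V=\langle\nabla f,z\rangle$. Let $Y'$ be $\Delta'$ times the sum of the agents' integers before any modular reduction. Then

$$|Y'-V|\le|\langle u_k,z\rangle|+\epsilon,\qquad\epsilon:=N\Delta'/2\le8\Lambda/K.$$

We claim that

$$|Y-V|\le3|Y'-V|+3|V|\mathbf 1\{|V|>8\Lambda\}.\tag{22}$$

This is clear if $Y=Y'$. If $|V|>8\Lambda$, then $|Y-V|\le16\Lambda+|V|\le3|V|$. In the remaining case $|Y'|\ge16\Lambda$ and $|V|\le8\Lambda$, so $|Y-V|\le24\Lambda\le3|Y'-V|$. No bound on the individual vectors $y^n_k$ is needed.

For a standard normal $g$, we have $\mathbb E[g^4\mathbf 1\{|g|>8\}]\le\sqrt{105}\,\mathrm e^{-16}<24^{-4}$. Put $\omega=4\|u_k\|+3\epsilon$. Since $\|\nabla f\|\le\Lambda$, (22) gives $\|Y-V\|_{L^4}\le\omega+\|\nabla f\|/8$. It follows that

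$$\mathbb E_z[YV]\ge\tfrac34\|\nabla f\|^2-2\omega^2,\qquad\|Y\|_{L^4}^2\le5\|\nabla f\|^2+2\omega^2.\tag{23}$$

By (13), $\mathbb E_z[Y^2S]\le\sqrt3\Lambda^2\|Y\|_{L^4}^2$. Since $\eta\Lambda^2\le1/256$, (12) and (23) give

$$\mathbb E_zf(\theta_{k+1})\ge f(\theta_k)+\frac\eta2\|\nabla f\|^2-3\eta\omega^2.\tag{24}$$

*Step 5: combining the estimates.* Let $\mathsf G$, $\mathsf U$, and $\mathsf Y$ be the averages over $k=0,\dots,J-1$ of $\mathbb E\|\nabla f(\theta_k)\|^2$, $\mathbb E\|u_k\|^2$, and $\mathbb EY^2$. We have $\omega^2\le32\|u_k\|^2+18\epsilon^2$. Summing (24) and then using (23),

$$\mathsf G\le\frac2{\eta J}+192\,\mathsf U+108\epsilon^2,\qquad\mathsf Y\le\frac{10}{\eta J}+1024\,\mathsf U+576\epsilon^2.\tag{25}$$

By (7), given the past and $z$, the error $u_{k+1}$ has mean $(1-\alpha)(u_k+\beta)$. The episodes are independent, so by (18) its variance is at most $(16\lambda^2\Lambda^4\mu^2+\alpha^2\Lambda^2)/B$. Convexity gives $(1-\alpha)^2\|u+\beta\|^2\le(1-\alpha)\|u\|^2+\|\beta\|^2/\alpha$. With (21),

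$$\mathbb E\|u_{k+1}\|^2\le(1-\alpha)\mathbb E\|u_k\|^2+\frac{\Lambda^2}{\alpha K^3}+\frac{16\lambda^2\tilde\eta^2}B\,\mathbb EY^2+\frac{\alpha^2\Lambda^2}B.$$

Sum over $k$ and divide by $\alpha J$. Using both lower bounds on $\alpha$ in (5),

$$\mathsf U\le\frac{\Lambda^2}{\alpha J^2B}+\frac{\Lambda^2}{\alpha^2K^3}+\frac{\mathsf Y}{2^{11}}+\frac{\alpha\Lambda^2}B\le\frac{2\alpha\Lambda^2}B+\frac{\Lambda^2}K+\frac{\mathsf Y}{2^{11}}.$$

By (25), $\mathsf Y/2^{11}\le\mathsf U/2+1/(\eta J)+\epsilon^2$. Solving for $\mathsf U$ and substituting in (25), we obtain, for absolute constants $C_1$ and $C_2$,

$$\mathsf G\le C_1\Lambda^2\Big(\frac1{\tilde\eta J}+\frac{\lambda^2\tilde\eta^2}{B^2}+\frac1J\Big)\le C_2\Lambda^2\Big(\Big(\frac\lambda{BJ}\Big)^{2/3}+\frac\lambda J\Big).$$

Finally, $J\ge K/(8q)\ge K/(16\ell)$ and $BJ\ge\nu K/8$. Since $\mathsf G=\mathbb E\|\nabla f(\hat\theta)\|^2$, this proves (9). □

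## Appendix C: Proof of Theorem 3

*The instance.* Let $s\in[0,2\pi)^d$ be unknown. Each agent interacts with its own independent copy of the following environment. In the first slot it observes a uniform pair $(j,\varphi)\in\{1,\dots,d\}\times[0,2\pi)$ and chooses $a\in\{-1,1\}$. A Bernoulli reward is drawn with mean

$$\tfrac12\big(1+\tfrac a2\cos(s_j-\varphi)\big),$$

and this same reward is paid in every slot. The policy in the first slot is

$$\pi_\theta(a\mid j,\varphi)=\tfrac12\big(1+\tfrac a2\cos(G\theta_j-\varphi)\big),$$

and it is uniform in later slots.

The first two derivatives of $u\mapsto\ln(1\pm\frac12\cos u)$ are bounded by one in absolute value. So Assumption A holds with $A_x=G^2e_je_j^\top$. Averaging over $(j,\varphi,a)$ gives

$$f(\theta)=\frac12+\frac1{16d}\sum_{j=1}^d\cos(G\theta_j-s_j).$$

Hence

$$\|\nabla f(\theta)\|^2=\frac{G^2}{512\,d}\big(1-\Gamma(\theta,s)\big),\qquad\Gamma(\theta,s)=\frac1d\sum_{j=1}^d\cos\big(2(G\theta_j-s_j)\big).\tag{26}$$

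Draw $s$ uniformly. It suffices to show that $\mathbb E\,\Gamma(\hat\theta,s)\le1/2$. Some $s$ then has $\mathbb E\|\nabla f(\hat\theta)\|^2\ge G^2/(1024d)$, which gives (10) and (11) for the stated dimensions. Condition on the server's randomness, so that $\hat\theta$ is a function of the uploaded messages.

*Part (a).* Fix a round, its broadcast, and an agent. The agent's data depend on $s$ only through at most $\tau$ Bernoulli likelihoods. Their score with respect to $s$ is $Z=\sum_{l=1}^\tau\sigma_le_{j_l}$, where $j_l$ is the index observed in episode $l$. Here $|\sigma_l|\le1$, and $\sigma_l$ has mean zero given everything before the $l$th reward. This holds however the agent chooses its actions. Since each $j_l$ is uniform, $\mathbb E_s[ZZ^\top]\preceq(\tau/d)I_d$.

We bound the information in the message as in [21]. If $P_s(y)$ is the probability of message $y$, then $\nabla_sP_s(y)=\mathbb E_s[Z\mathbf 1\{y\}]$. The Cauchy–Schwarz inequality, applied along each unit vector, gives $\|\nabla_sP_s(y)\|^2\le(\tau/d)P_s(y)$. Summing over at most $2^b$ messages, the Fisher information of the message has trace at most $2^b\tau/d$.

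The agents are stateless and their environments are independent. The probability $\mathsf P_s$ of the full transcript is therefore a product of $NK$ such conditional probabilities. Their supports do not depend on $s$, and their scores are martingale differences. Thus

$$\mathbb E\|\nabla_s\ln\mathsf P_s\|^2\le NK2^b\tau/d\le d.$$

We finish with a periodic form of the van Trees argument [23]. For each transcript, integration by parts in $s_j$ has no boundary term, and so

$$2\,\mathbb E\cos\big(2(G\hat\theta_j-s_j)\big)=\mathbb E\big[\partial_{s_j}\ln\mathsf P_s\cdot\sin\big(2(G\hat\theta_j-s_j)\big)\big].$$

Averaging over $j$ and applying the Cauchy–Schwarz inequality,

$$2\,\mathbb E\,\Gamma(\hat\theta,s)\le\big(\mathbb E\|\nabla_s\ln\mathsf P_s\|^2/d\big)^{1/2}\le1.$$

*Part (b).* The output lies in a set of at most $2^{NbK}$ points, and this set does not depend on $s$. For each fixed $\theta$, $\Gamma(\theta,s)$ is an average of $d$ independent centered variables in $[-1,1]$. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give

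$$\mathbb E\,\Gamma(\hat\theta,s)\le\sqrt{\frac{2NbK\ln2}d}=\sqrt{\frac{\ln2}3}<\frac12.\qquad\square$$
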